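\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\title{\large\bf The Homotopy Type of the Joint Range of a Quadratic Mapping on Hilbert Space\thanks{{\bf\emph{Mathematics Subject Classification.}} 90C20, 47A12, 14P10, 55P15. {\bf\emph{Key words and phrases.}} Joint range of quadratic mapping, Polyak's theorem, Hidden convexity, Simple connectivity, Joint numerical range.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

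\begin{document}
\maketitle

\begin{abstract}
We determine what remains of Polyak's convexity theorem for an arbitrary number $m$ of quadratic functions on a Hilbert space. Up to homotopy, the joint ranges of systems with a positive definite combination are exactly the simply connected finite complexes. For each $m$ only finitely many homotopy types occur, whatever the dimension of the space, and for $m=3$ the joint range is contractible in dimension at least three.
\end{abstract}

\section{Introduction}

Let $F=(f_1,\dots,f_m)$ be a quadratic mapping on a real Hilbert space $\HH$, where $f_i(x)=\langle P_ix,x\rangle+\langle p_i,x\rangle+c_i$. The S-lemma and strong duality in nonconvex quadratic programming rest on the shape of the joint range $F(\HH)$. For $m=2$ this shape is well understood (see \cite{Dines}, \cite{Brickman}, \cite{Polyak}, \cite{FO}, \cite{NCS}). In particular, the following results are known.

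\begin{theorem}[\cite{Polyak} for $\R^n$; \cite{Contino}, see also \cite{Baccari}]\label{t:polyak}
Let $m=2$ and $\dim\HH\ge3$. If some linear combination of $P_1$ and $P_2$ is positive definite, then $F(\HH)$ is convex.
\end{theorem}

\begin{theorem}[\cite{FO} for $\R^n$; \cite{Nguyen}]\label{t:nguyen}
Let $m=2$, and let $\Lambda$ be the convex cone generated by two linearly independent vectors of $\R^2$. Then $F(\HH)+\Lambda$ is convex.
\end{theorem}

Theorem \ref{t:polyak} already fails for $m=3$: the range of $(u,w)\mapsto(u,u^2,\|w\|^2)$, $u\in\R$, is the product of a parabola and a half-line. Work on three or more functions has therefore looked for additional conditions that restore convexity, or for ways to detect its failure (see \cite{Polyak}, \cite{DGVP}, \cite{Hoang}, \cite{Uribe}).

In this paper, we keep the hypothesis of Theorem \ref{t:polyak}, let $m$ be arbitrary, and ask which topological features of a convex set the joint range retains. Our main result, which consists of (i) and (ii) below, answers this question completely up to homotopy. For mappings with a positive definite combination of $P_1,\dots,P_m$ we prove the following.
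\begin{itemize}
\item[(i)] $F(\HH)$ is simply connected and has the homotopy type of a finite complex.
\item[(ii)] Every simply connected finite complex occurs in this way.
\item[(iii)] For fixed $m$, only finitely many homotopy types occur, over all Hilbert spaces of finite or infinite dimension.
\item[(iv)] If $m=3$ and $\dim\HH\ge3$, then $F(\HH)$ is contractible. This fails for $m=4$ and for $\dim\HH=2$.
\end{itemize}
Thus the conclusion of Polyak's theorem weakens in two steps: the range is convex for two functions, contractible for three, and simply connected for any number. The results hold for the sets $F(\HH)+\Lambda$ under a natural condition on the cone $\Lambda$. The definiteness hypothesis cannot be dropped from (i). Without it, every $\varepsilon$-neighbourhood of $F(\HH)$ is still simply connected. We also show that the joint numerical range of any number of Hermitian matrices is simply connected, which is a form of the Toeplitz--Hausdorff theorem valid for all $m$.

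Our starting point is the observation, used by Nguyen \cite{Nguyen} to prove Theorem \ref{t:nguyen}, that a quadratic mapping sends a line to a point, a ray, a line or a parabola. None of these sets contains a loop, for any $m$. The same folding of lines underlies the usual proof of Wang's theorem \cite{Wang} on the Jacobian conjecture in degree two. To remove the dimension we borrow an argument of Knill, Laflamme and Viola \cite{KLV}, by which Li and Poon \cite{LP} proved that joint numerical ranges are star-shaped in large dimension. The topology of \emph{solution sets} of quadratic systems has been studied extensively \cite{Barvinok}, \cite{BK}, \cite{AL}. In contrast with (iii), the bounds obtained there necessarily grow with the number of variables.

\section{Preliminaries}

In this section, we collect the geometric and topological tools that we need. The sign $\simeq$ denotes homotopy equivalence, and a simply connected space is understood to be path connected. We identify a simplex with its set of vertices. We first quote four standard results.

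\begin{proposition}\label{p:known}
\
\begin{itemize}
\item[\rm(a)] {\rm(\cite[Chapters 2 and 9]{BCR})} Polynomial images of semialgebraic sets are semialgebraic. A closed semialgebraic set is locally contractible and homotopy equivalent to a finite simplicial complex, and a compact one is homeomorphic to such a complex. The members of a semialgebraic family have finitely many homeomorphism types.
\item[\rm(b)] {\rm(Nerve theorem, \cite{Bjorner})} The union of affine subspaces $L_1,\dots,L_n$ of $\R^k$ is homotopy equivalent to the simplicial complex $\{\sigma:\bigcap_{i\in\sigma}L_i\ne\emptyset\}$.
\item[\rm(c)] {\rm(\cite[Proposition 4C.1]{Hatcher})} A simply connected finite complex is homotopy equivalent to a finite CW complex with one $0$-cell and no $1$-cells.
\item[\rm(d)] {\rm(\cite{Tverberg})} Any list of $(r-1)(m+1)+1$ points of $\R^m$ can be split into $r$ parts whose convex hulls have a common point.
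\end{itemize}
\end{proposition}

We also use two basic facts on complexes \cite{Hatcher}. The union of two contractible subcomplexes with contractible intersection is contractible, and a contractible subcomplex of a contractible complex is a strong deformation retract of it. Both apply to finite unions of convex polyhedra, which are subcomplexes of a triangulation of the ambient space.

\begin{lemma}\label{l:cover}
Let $\varphi:E\to Y$ be a surjective quotient map, where $E$ is connected and locally path connected and $Y$ is locally contractible. Assume that any two points of a fibre of $\varphi$ are joined by a path $\gamma$ in $E$ such that the loop $\varphi\circ\gamma$ is null-homotopic in $Y$. Then $\varphi_*:\pi_1(E)\to\pi_1(Y)$ is onto.
\end{lemma}

\begin{proof}
Let $q:\widetilde Y\to Y$ be the covering with $q_*\pi_1(\widetilde Y)=\varphi_*\pi_1(E)$, and let $\widetilde\varphi:E\to\widetilde Y$ be the lift of $\varphi$. A null-homotopic loop lifts to a loop, so $\widetilde\varphi$ is constant on the fibres of $\varphi$. Since $\varphi$ is a quotient map, $\widetilde\varphi=j\circ\varphi$ for a continuous map $j:Y\to\widetilde Y$. Then $q\circ j$ is the identity, and hence $q_*$ is onto.
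\end{proof}

\begin{lemma}\label{l:R3}
Let $Y\subset\R^3$ be closed, semialgebraic and simply connected. If every point outside $Y$ is the origin of a ray that misses $Y$, then $Y$ is contractible.
\end{lemma}

\begin{proof}
Let $K$ be the intersection of $Y$ with a large closed ball. The rays show that $\R^3\setminus K$ is connected. By Alexander duality, $H^j(K;\mathbb Z)=0$ for $j\ge2$. As $K$ is a finite complex, the universal coefficient theorem gives $H_j(K;\mathbb Z)=0$ for $j\ge2$. Every cycle of $Y$ lies in some such $K$, so $H_j(Y;\mathbb Z)=0$ for $j\ge2$. The theorems of Hurewicz and Whitehead complete the proof.
\end{proof}

A connected complex has a tree through all its vertices. The next lemma is an analogue of this fact one dimension higher.

\begin{lemma}\label{l:NM}
Every simply connected finite complex is homotopy equivalent to a finite simplicial complex $N$ with the following property: there is a contractible subcomplex $M$, of dimension at most two, that contains all vertices and edges of $N$.
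\end{lemma}

\begin{proof}
The property is preserved when we attach a cone $v*L$, with a new vertex $v$, over a nonempty connected subcomplex $L$ of $N$. Indeed, let $\Gamma$ be a spanning tree of $L$. Then $M\cup(v*\Gamma)$ contains all the new edges, and it is contractible because $M\cap(v*\Gamma)=\Gamma$.

A point has the property. By Proposition \ref{p:known}(c), it remains to realize the attachment of a $(k+1)$-cell, $k\ge1$, by such cones. We may assume that the attaching map is a simplicial map $f:S\to N$, where $S$ is a triangulated $k$-sphere with vertices $v_1,\dots,v_r$. Form the simplicial mapping cylinder $C$ by adding to $N$ the simplices
\[
\{v_{i_0},\dots,v_{i_j},f(v_{i_j}),\dots,f(v_{i_l})\}
\]
and their faces, where $\{v_{i_0},\dots,v_{i_l}\}\in S$, $i_0<\dots<i_l$ and $0\le j\le l$. Add the vertices $v_1,\dots,v_r$ in this order. At the moment when $v_i$ is added, its link is a cone with apex $f(v_i)$. Hence $C$ has the property and deformation retracts onto $N$. Replacing $v_r,\dots,v_1$ by their images, one at a time, shows that the inclusion $S\subset C$ is homotopic to $f$. Finally, attach a cone over the connected subcomplex $S$.
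\end{proof}

The last lemma is the real version of a result in \cite{KLV}, \cite{LP}. We include its short proof.

\begin{lemma}\label{l:scalar}
Let $V$ be a Euclidean space of dimension $(m+1)^3$, and let the components of $Q:V\to\R^m$ be quadratic forms. Then there are a subspace $U$ of dimension $m+1$ and $d\in\R^m$ such that $Q(u)=\|u\|^2d$ for all $u\in U$.
\end{lemma}

\begin{proof}
Choose successively $m(m+1)+1$ unit vectors $v_j$ that are pairwise orthogonal for the inner product and for each of the $m$ forms. This is possible since each step imposes at most $m(m+1)^2$ linear conditions. By Proposition \ref{p:known}(d), there are disjoint index sets $J_0,\dots,J_m$ and convex combinations $\sum_{j\in J_k}a_jQ(v_j)$ that all equal the same point $d$. The vectors $u_k=\sum_{j\in J_k}\sqrt{a_j}\,v_j$ are orthonormal, are pairwise orthogonal for the $m$ forms, and satisfy $Q(u_k)=d$. Let $U$ be their span.
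\end{proof}

\section{The main result}

We first fix the notation. Let $F=(f_1,\dots,f_m):\HH\to\R^m$ be given by
\[
f_i(x)=\langle P_ix,x\rangle+\langle p_i,x\rangle+c_i,
\]
where the $P_i$ are bounded self-adjoint operators, $p_i\in\HH$ and $c_i\in\R$. Put $Q(x)=(\langle P_ix,x\rangle)_{i=1}^m$. For $\lambda\in\R^m$, put $P_\lambda=\sum\lambda_iP_i$ and $p_\lambda=\sum\lambda_ip_i$. Let $\Lambda\subset\R^m$ be a convex cone containing $0$. We say that $(F,\Lambda)$ satisfies \emph{Polyak's condition} if there are $\mu\in\R^m$ and $\alpha>0$ such that
\begin{equation}\tag{P}
\langle P_\mu x,x\rangle\ge\alpha\|x\|^2\ \text{ for all }x\in\HH,\qquad \langle\mu,y\rangle\ge0\ \text{ for all }y\in\Lambda .
\end{equation}
The main case is $\Lambda=\{0\}$, where we simply say that $F$ satisfies (P). If moreover $\dim\HH<\infty$, then $F$ is proper.

\begin{lemma}\label{l:fold}
Let $C\subset\HH$ be nonempty and convex. If $F:C\to F(C)$ is a quotient map and $F(C)$ is locally contractible, then $F(C)$ is simply connected. In particular, the range of a proper quadratic mapping $\R^n\to\R^m$ is simply connected.
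\end{lemma}

\begin{proof}
For $x,x'\in C$ and $\tau\in[0,1]$ we have
\[
F((1-\tau)x+\tau x')=(1-\tau)F(x)+\tau F(x')-\tau(1-\tau)Q(x-x').
\]
If $F(x)=F(x')$, this loop runs along a segment and returns the same way, so it is null-homotopic in $F(C)$. Now apply Lemma \ref{l:cover}. A proper map is closed, hence a quotient map onto its range, and this range is closed and semialgebraic.
\end{proof}

The next lemma replaces $\HH$ by a space whose dimension depends only on $m$.

\begin{lemma}\label{l:reduce}
Let $(F,\Lambda)$ satisfy {\rm(P)} and put $Y=F(\HH)+\Lambda$. Let $Z$ be the linear span of the convex cone
\[
D=\{d\in\R^m:\ Y+\tau d\subset Y\text{ for all }\tau\ge0\}.
\]
Then $\rank P_\lambda<2(m+1)^3$ for all $\lambda\in Z^\perp$. Moreover, there are a subspace $\HH_0\subset\HH$ of dimension at most $2m(m+1)^3$ and a quadratic mapping $G:\HH_0\to Z^\perp$ such that
\begin{equation}\label{e:Y0}
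Y\simeq Y_0:=\{(G(\xi),r):\ \xi\in\HH_0,\ r\ge\|\xi\|^2\}.
\end{equation}
\end{lemma}

\begin{proof}
\noindent{\bf Step 1:} \emph{The rank bound.} Suppose that $\lambda\in Z^\perp$ and $\rank P_\lambda\ge2(m+1)^3$. After replacing $\lambda$ by $-\lambda$ if necessary, the form $\langle P_\lambda x,x\rangle$ is positive definite on a subspace $V$ of dimension $(m+1)^3$. Apply Lemma \ref{l:scalar} with this form as the squared norm of $V$. We obtain a subspace $U$ of dimension $m+1$ and $d\in\R^m$ with
\[
Q(u)=\langle P_\lambda u,u\rangle\,d\quad\text{for all }u\in U.
\]
Taking the inner product with $\lambda$ gives $\langle\lambda,d\rangle=1$. For each $x\in\HH$, the linear map $F'(x):U\to\R^m$ has a nonzero kernel. Choose $u$ in it with $Q(u)=d$. Then $F(x+\sqrt\tau\,u)=F(x)+\tau d$ for all $\tau\ge0$. Hence $d\in D$, which contradicts $\lambda\in Z^\perp$.

\medskip
\noindent{\bf Step 2:} \emph{The mapping $G$.} Let $\pr$ be the orthogonal projection of $\R^m$ onto $Z^\perp$. Let $\HH_0$ be spanned by the ranges of the $P_\lambda$ and the vectors $p_\lambda$, where $\lambda$ runs over a basis of $Z^\perp$. By Step 1, $\dim\HH_0\le2m(m+1)^3$. Put $G=\pr\circ F|_{\HH_0}$. Since $\Lambda\subset D\subset Z$, we have
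\begin{equation}\label{e:pr}
\pr y=G(\xi)\quad\text{whenever } y\in F(x)+\Lambda,
\end{equation}
where $\xi$ is the orthogonal projection of $x$ onto $\HH_0$.

\medskip
\noindent{\bf Step 3:} \emph{The homotopy equivalence.} The cone $D$ has interior points relative to $Z$. So there is $d\in D$ such that $d-z\in D$ for all $z\in Z$ with $\|z\|\le1$. If $y\in Y$ and $\tau\ge\|y\|$, then $\tau d-(y-\pr y)\in D$. Consequently, we have the inclusion of segments
\begin{equation}\label{e:seg}
[\,y,\ \pr y+\tau d\,]\subset Y\quad\text{for all }y\in Y,\ \tau\ge\|y\|.
\end{equation}
By (P), there is $c\ge1$ such that $\|x\|^2\le c(1+\|y\|)$ whenever $y\in F(x)+\Lambda$. Enlarging $c$, we also have $\|F(x)\|\le c(1+\|x\|^2)$ for all $x$. Define
\[
\varphi(y)=\big(\pr y,\ c(1+\|y\|)\big),\qquad \psi(g,r)=g+c(1+r)d .
\]
By \eqref{e:pr}, $\varphi$ maps $Y$ into $Y_0$. By \eqref{e:seg} with $y=F(\xi)$, $\psi$ maps $Y_0$ into $Y$. The segment from $y$ to $\psi(\varphi(y))$ lies in $Y$, again by \eqref{e:seg}. The points $(g,r)$ and $\varphi(\psi(g,r))$ of $Y_0$ have the same first coordinate, so the segment between them lies in $Y_0$. Thus both compositions are homotopic to the identity.
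\end{proof}

For the converse direction we need a mapping whose fibres are known. Let $e_1,\dots,e_n$ be the standard basis of $\R^n$, and let $\supp z=\{i:z_i\ne0\}$. For $s\in\R$ and $z\in\R^n$, define the symmetric matrix
\[
\Psi_s(z)=zz^T-s\diag(z).
\]

\begin{lemma}\label{l:fibre}
Assume that $z\ne z'$, $\sum z_i=\sum z_i'$ and $\Psi_s(z)=\Psi_s(z')$. Let $\sigma=\supp(z-z')$. Then $z$ and $z'$ are supported in $\sigma$, and $\sum z_i=s$. If $s\ne0$, then $|\sigma|=2$.
\end{lemma}

\begin{proof}
Put $\delta=z-z'$. Then $\sum\delta_i=0$ and $zz^T-z'z'^T=s\diag(\delta)$.

\noindent{\bf Case 1:} $s=0$. Then $z'=-z$, so $z=\delta/2$ and the claim follows.

\noindent{\bf Case 2:} $s\ne0$. Then $\diag(\delta)$ has rank at most two, so $\delta=a(e_i-e_j)$ with $a\ne0$ and $i\ne j$. Read as an identity of quadratic forms in $\eta\in\R^n$, the matrix equation becomes
\[
\langle z+z',\eta\rangle\,a(\eta_i-\eta_j)=sa(\eta_i^2-\eta_j^2).
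\]
Hence $z+z'=s(e_i+e_j)$, and the claim follows.
\end{proof}

\begin{theorem}\label{t:main}
\
\begin{itemize}
\item[\rm(i)] Let $F:\HH\to\R^m$ be a quadratic mapping, and let $(F,\Lambda)$ satisfy {\rm(P)}. Then $F(\HH)+\Lambda$ is simply connected and is homotopy equivalent to a finite complex.
\item[\rm(ii)] Conversely, for every simply connected finite complex $X$ there is a quadratic mapping $F$ on a finite-dimensional space $\HH$, satisfying {\rm(P)}, such that $F(\HH)\simeq X$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The set $Y_0$ in \eqref{e:Y0} is the range of the proper quadratic mapping $(\xi,w)\mapsto(G(\xi),\|\xi\|^2+w^2)$ on $\HH_0\times\R$. The claim follows from Lemmas \ref{l:fold} and \ref{l:reduce} and Proposition \ref{p:known}(a).

\medskip
(ii) Take $N\simeq X$ and $M\subset N$ as in Lemma \ref{l:NM}, with vertices $1,\dots,n$. Let $\mathcal I$ be the set of all pairs $(\sigma,1)$ with $\sigma\in N$ and all pairs $(\sigma,0)$ with $\sigma\in M$. Write its elements as $k=(\sigma_k,s_k)$. Put
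\[
T=\Big\{t\in\R^{\mathcal I}:\sum_kt_k=1\Big\},\qquad s(t)=\sum_ks_kt_k .
\]
For a nonempty set $\sigma\subset\{1,\dots,n\}$, define the affine subspaces
\[
T_\sigma=\{t\in T:\ t_k=0\text{ whenever }\sigma\not\subset\sigma_k\},\qquad T^0_\sigma=\{t\in T_\sigma:s(t)=0\},
\]
and write $T_i$ for $T_{\{i\}}$. Then $T_\sigma=\bigcap_{i\in\sigma}T_i$, and
\begin{equation}\label{e:T}
T_\sigma\ne\emptyset\iff\sigma\in N,\qquad\qquad T_\sigma^0\ne\emptyset\iff\sigma\in M.
\end{equation}
For the second equivalence, note that $s(t)=1$ on $T_\sigma$ when $\sigma\notin M$.

We identify the affine space $T\times\R^n$ with a Euclidean space $\HH$ and define
\begin{equation}\label{e:F}
F(t,z)=\Big(t,\ \ \|t\|^2,\ \ \Psi_{s(t)}(z),\ \ \sum_iz_i,\ \ (t_kz_i)_{k\in\mathcal I,\ i\notin\sigma_k}\Big).
\end{equation}
All components have degree at most two. For large $c$, the combination
\[
\operatorname{tr}\Psi_{s(t)}(z)+c\|t\|^2=\|z\|^2-s(t)\sum_iz_i+c\|t\|^2
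\]
is positive definite. Hence $F$ satisfies (P) and is proper.

For $\sigma\in M$, let $A_\sigma$ be the affine subspace of $\HH$ defined by
\[
t\in T_\sigma,\qquad \supp z\subset\sigma,\qquad \sum_iz_i=s(t),
\]
together with the further equation $s(t)=0$ if $|\sigma|=3$. Put $A=\bigcup_{\sigma\in M}A_\sigma$. We shall prove that $F(\HH)\simeq F(A)\simeq N$.

\medskip
\noindent{\bf Step 1:} \emph{Every fibre of $F$ with more than one point lies in $A$.} Two distinct points of a fibre have the form $(t,z)$ and $(t,z')$. Let $\sigma=\supp(z-z')$. If $i\in\sigma$ and $i\notin\sigma_k$, then $t_kz_i=t_kz_i'$ forces $t_k=0$. Thus $t\in T_\sigma$. By Lemma \ref{l:fibre}, $z$ and $z'$ are supported in $\sigma$ and have coordinate sum $s(t)$. If $s(t)\ne0$, then $\sigma$ is an edge of $N$ by Lemma \ref{l:fibre} and \eqref{e:T}, hence an edge of $M$. If $s(t)=0$, then $\sigma\in M$ by \eqref{e:T}. In both cases, both points belong to $A_\sigma$.

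\medskip
\noindent{\bf Step 2:} \emph{The set $A$ is contractible.} We begin with the vertices, for which $A_{\{i\}}=\{(t,s(t)e_i):t\in T_i\}$. If $|\sigma|\ge2$, then $\bigcap_{i\in\sigma}A_{\{i\}}=T^0_\sigma\times\{0\}$. By \eqref{e:T} and the nerve theorem, $\bigcup_iA_{\{i\}}\simeq M$, which is contractible.

Now add the remaining subspaces $A_\sigma$ one at a time, first for the edges and then for the triangles of $M$. A point $(t,z)\in A_\sigma$ belongs to an earlier subspace if and only if $\supp z\ne\sigma$. Indeed, no earlier simplex contains $\sigma$, and if $\supp z$ lies in a proper face $\rho$ of $\sigma$, then $(t,z)\in A_\rho$. So $A_\sigma$ meets the union of the earlier subspaces in the following set.
\begin{itemize}
\item If $\sigma=\{i,j\}$, it is the union of the two affine subspaces $\{(t,s(t)e_i):t\in T_\sigma\}$ and $\{(t,s(t)e_j):t\in T_\sigma\}$. They intersect, since $T_\sigma^0\ne\emptyset$.
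\item If $|\sigma|=3$, it is the product of the nonempty affine space $T_\sigma^0$ and a union of three lines through the origin.
\end{itemize}
Both sets are contractible, so each addition preserves contractibility.

\medskip
\noindent{\bf Step 3:} \emph{We have $F(A)\simeq N$.} On $A$, the products $t_kz_i$ with $i\notin\sigma_k$ vanish, and $\sum z_i=s(t)$. Therefore $F(A)$ is homeomorphic to
\[
B=\{(t,\Psi_{s(t)}(z)):(t,z)\in A\}.
\]
Fix $t$, write $s=s(t)$, and consider the values of $\Psi_s(z)$ for $(t,z)\in A_\sigma$, when there are any. For a vertex, the only value is $0$. For an edge $\{i,j\}$, the relation $z_i+z_j=s$ gives
\[
\Psi_s(z)=-z_iz_j\,(e_i-e_j)(e_i-e_j)^T,
\]
where $z_iz_j$ takes all values in $(-\infty,s^2/4]$. For a triangle, $s=0$ and the values $zz^T$ form a cone. Each of these sets is star-shaped about $0$. Hence multiplying the matrix coordinate by $\tau\in[0,1]$ is a deformation retraction of $B$ onto $\big(\bigcup_iT_i\big)\times\{0\}$. By \eqref{e:T} and the nerve theorem, $\bigcup_iT_i\simeq N$.

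\medskip
\noindent{\bf Step 4:} \emph{We have $F(\HH)\simeq F(A)$.} By Step 2, there is a strong deformation retraction $(h_\tau)_{0\le\tau\le1}$ of $\HH$ onto $A$. It fixes $A$ pointwise, so by Step 1 the formula $\bar h_\tau(F(x))=F(h_\tau(x))$ is unambiguous. Since $F$ is proper, $F\times\mathrm{id}:\HH\times[0,1]\to F(\HH)\times[0,1]$ is a quotient map, and so $\bar h$ is continuous. It is a deformation retraction of $F(\HH)$ onto $F(A)$.
\end{proof}

In part (ii), the number of functions grows with $X$. The next theorem shows that it must.

\begin{theorem}\label{t:finite}
For each $m$, the sets $F(\HH)+\Lambda\subset\R^m$ have only finitely many homotopy types as $\HH$ runs over all Hilbert spaces and $(F,\Lambda)$ over all pairs satisfying {\rm(P)}. Such a set is contractible if $\rank P_\lambda\ge2(m+1)^3$ for every $\lambda\ne0$.
\end{theorem}

\begin{proof}
In \eqref{e:Y0}, the dimensions of $\HH_0$ and $Z^\perp$ are bounded in terms of $m$. For fixed dimensions, the sets $Y_0$ form a semialgebraic family, parametrized by the coefficients of $G$ in orthonormal bases. The first claim follows from Proposition \ref{p:known}(a). Under the rank assumption, Lemma \ref{l:reduce} gives $Z^\perp=\{0\}$, so $Y_0$ is a half-line.
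\end{proof}

For three functions no rank assumption is needed.

\begin{theorem}\label{t:three}
Let $m=3$ and $\dim\HH\ge3$. If $(F,\Lambda)$ satisfies {\rm(P)}, then $F(\HH)+\Lambda$ is contractible.
\end{theorem}

\begin{proof}
We use the notation of Lemma \ref{l:reduce}. By Theorem \ref{t:main}, $Y$ and $Y_0$ are simply connected.

\noindent{\bf Case 1:} $Z\ne\{0\}$. Then we may regard $Y_0$ as a closed semialgebraic subset of $\R^2\times\R$. If $(g,r)\notin Y_0$, then the ray $\{(g,r'):r'\le r\}$ misses $Y_0$. By Lemma \ref{l:R3}, $Y_0$ is contractible, and so is $Y$.

\noindent{\bf Case 2:} $Z=\{0\}$. Then $\Lambda=\{0\}$, and the invertible operator $P_\mu$ has finite rank. Thus $\dim\HH<\infty$, and $Y=F(\HH)$ is closed and semialgebraic. After affine changes of coordinates in $\HH$ and $\R^3$, we may assume that $f_3(x)=\|x\|^2$. Let $y\notin Y$. By Lemma \ref{l:R3}, it suffices to find a ray from $y$ that misses $Y$. We look for it in the plane $\R^2\times\{y_3\}$. If $y_3\le0$, this plane contains at most one point of $Y$, and the ray exists.

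Let $y_3>0$. The function $\zeta=(f_1-y_1)+\mathrm i(f_2-y_2)$ has no zero on the sphere $S=\{x:\|x\|^2=y_3\}$. As $\dim\HH\ge3$, $S$ is simply connected, so $\zeta=|\zeta|e^{\mathrm i\theta}$ with a smooth function $\theta:S\to\R$. Let $\theta(S)=[\theta_0,\theta_1]$. If $\theta_1-\theta_0<2\pi$, then $\zeta$ omits some argument, which gives the ray.

Suppose, by contradiction, that $\theta_1-\theta_0\ge2\pi$. Take a circle in $S$ through a minimum point and a maximum point of $\theta$. On this circle,
\[
\operatorname{Im}(e^{-\mathrm i\theta_0}\zeta)=|\zeta|\sin(\theta-\theta_0)
\]
is a nonzero trigonometric polynomial of degree at most two. So it has at most four zeros, counted with multiplicity. However, it has a multiple zero at the minimum point, a zero with $\theta=\theta_0+\pi$ on each of the two arcs between the chosen points, and a zero with $\theta=\theta_0+2\pi$. This makes at least five, a contradiction.
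\end{proof}

\begin{remark}\label{r:sharp}
Both numerical restrictions in Theorem \ref{t:three} are sharp. On the plane $\Pi=\{z\in\R^3:\sum z_i=1\}$, let $R(z)=(z_1z_2,z_1z_3,z_2z_3)$. The components add up to $(1-\|z\|^2)/2$, so (P) holds. On $\Pi$, $R(z)$ determines $\Psi_1(z)$. By Lemma \ref{l:fibre}, the nontrivial fibres of $R$ lie in the union $L$ of the three lines $z_i=0$. Let $\Delta$ be the triangle that they bound. As in Step 4 above, $R(\Pi)\simeq R(L\cup\Delta)$. The set $R(L)$ is a contractible union of three half-lines, and $R(L\cup\Delta)$ is obtained from it by attaching one $2$-cell. Hence $R(\Pi)\simeq S^2$. The mapping $(z,w)\mapsto(R(z),\|w\|^2)$ then gives the homotopy type of $S^2$ for $m=4$ in every dimension at least three.
\end{remark}

\begin{remark}\label{r:slices}
Theorem \ref{t:finite} has no analogue for fibres or for sections of the range. The mapping
\[
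F(x,u)=\Big(\|x\|^2,\ \sum_{j}jx_j^2-u,\ \sum_{j}j^2x_j^2-u^2,\ u\Big),\qquad (x,u)\in\R^n\times\R,
\]
satisfies (P). If its first three components equal $(1,0,0)$, then $\sum(j-u)^2x_j^2=0$. So these three equations have exactly $2n$ solutions, and the range of $F$ meets the line $\{(1,0,0)\}\times\R$ in exactly $n$ points.
\end{remark}

\begin{remark}\label{r:P}
Condition (P) cannot be omitted from Theorem \ref{t:main}(i). Define $F:\R^4\to\R^6$ by
\[
F(a,b,v,w)=(a,\ b,\ v-w^2,\ av-w,\ bw,\ bv-aw).
\]
This mapping is injective. Indeed, $w$ is recovered from the fifth component if $b\ne0$, from the sixth if $b=0\ne a$, and from the fourth if $a=b=0$; the third then gives $v$. Hence $\chi(F(a,b,v,w))=e^{2\pi\mathrm iaw}$ defines a function on $F(\R^4)$.

We check that $\chi$ is continuous. Let $F(x_k)\to F(x)$. Along a subsequence on which $w_k$ is bounded, $x_k$ is bounded, and so $x_k\to x$ by injectivity. Consider instead a subsequence on which $|w_k|\to\infty$. Since
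\[
w_k(a_kw_k-1)=(a_kv_k-w_k)-a_k(v_k-w_k^2)
\]
is bounded, we get $a_kw_k\to1$ and $a=\lim a_k=0$. In both cases $\chi(F(x_k))\to\chi(F(x))$.

Now go from $0$ to $(1,1,1,1)$ along a segment, and continue along the curve $(\tau,\tau^2,\tau^{-2},\tau^{-1})$ as $\tau$ decreases from $1$ to $0$. On this curve $F=(\tau,\tau^2,0,0,\tau,0)\to F(0)$, so the image of the path closes up to a loop. The winding number of $\chi$ along this loop is one. Thus $F(\R^4)$ is not simply connected.
\end{remark}

Nevertheless, adding an open convex set, however small, yields a statement that is free of assumptions on $F$, as Theorem \ref{t:nguyen} is.

\begin{corollary}\label{c:open}
Let $F:\HH\to\R^m$ be any quadratic mapping. Let $C\subset\HH$ and $U\subset\R^m$ be nonempty convex sets, with $U$ open. Then $F(C)+U$ is simply connected.
\end{corollary}

\begin{proof}
The quadratic mapping $(x,u)\mapsto F(x)+u$ is an open map from the convex set $C\times U$ onto an open subset of $\R^m$. Apply Lemma \ref{l:fold}.
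\end{proof}

Replacing affine lines by projective lines, as in Davis's proof \cite{Davis} of the Toeplitz--Hausdorff theorem, we obtain the corresponding result on the unit sphere.

\begin{corollary}\label{c:jnr}
Let $P_1,\dots,P_m$ be Hermitian matrices of order $n$. Then their joint numerical range
\[
W=\{(x^*P_1x,\dots,x^*P_mx):\ x\in\mathbb C^n,\ \|x\|=1\}
\]
is simply connected. If the matrices are real, $n\ge3$ and $x$ runs over the unit sphere of $\R^n$ only, then the fundamental group of the range has order at most two.
\end{corollary}

\begin{proof}
The compact semialgebraic set $W$ is the image of the projective space $E=\{xx^*:\|x\|=1\}$ under the linear map $\varphi(X)=(\operatorname{tr}P_iX)_{i=1}^m$. Take two distinct points of $E$ with the same image. The projective line through them is a round sphere in an affine space of dimension three, or a circle in an affine plane in the real case. The map $\varphi$ is not injective on this affine space, so the sphere has the same image as the ball that it bounds. This image is convex. Hence any path in the sphere between the two points is mapped to a null-homotopic loop. By Lemma \ref{l:cover}, $\pi_1(E)\to\pi_1(W)$ is onto. The group $\pi_1(E)$ is trivial in the complex case and has order two in the real case.
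\end{proof}

Finally, Corollary \ref{c:jnr} is sharp: when the $P_i$ span all Hermitian, or all real symmetric, matrices, the range is the projective space itself. We do not know which simply connected homotopy types occur as joint numerical ranges, or which fundamental groups occur for $F(\R^n)$ when (P) fails.

\end{document}
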